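# Locally Interdependent Multi-Agent MDPs Without Discounting: Near-Optimal Decentralized Control at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Locally Interdependent Multi-Agent MDPs rely on discounting, and they become vacuous once the effective horizon is much larger than the visibility radius $\mathcal V$. We show that discounting is unnecessary when each agent, on its own, can recover from its transition noise. Any centralized policy can then be replaced by one in which agents observe only within distance $\mathcal V$ and exchange no messages. The loss per agent and per step is polynomially small in $\mathcal V$, independently of the horizon, the number of agents and the size of the environment. The agents may be heterogeneous, and their interactions need not be weak. In spaces of polynomial growth, the worst-case loss is $\tilde\Theta(\mathcal V^{-1/2})$ when the noise fades by itself and $\tilde\Theta(\mathcal V^{-1/3})$ when it can be erased in a short pause. For general reversible noise, which includes slippery grid worlds with obstacles, the loss is $\tilde O(\mathcal V^{-1/5})$. Without any recovery condition, a constant loss can be unavoidable at every visibility.

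## 1 Introduction

Robot fleets and vehicle formations run for long periods with short-range sensors. Each agent interacts only with its current neighbors, but over time it may meet every other agent. An event that is out of view now can therefore determine the right action now.

DeWeese and Qu (2024) model such systems by the Locally Interdependent Multi-Agent MDP. For visibility $\mathcal V$, dependence radius $\mathcal R$ and discount factor $\gamma$, they construct decentralized policies that lose a fraction of order $\gamma^{(\mathcal V-\mathcal R)/2}$ of the range of values. The reason is that unseen agents need time to arrive, and by then rewards are heavily discounted. When $1/(1-\gamma)\gg\mathcal V$, or when the objective is long-run average reward, this argument gives nothing. Their simulations also show that the policies can become stuck over long horizons. This leads to the question:

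*Can agents with a fixed visibility radius remain near-optimal forever, however many of them there are?*

We show that they can, under conditions on the dynamics of single agents.

### 1.1 Contributions

*1) Are there decentralized policies whose guarantee does not depend on the horizon?*

We give three constructions, called the Follow, Pause and Chase Policies (Theorems 3.1–3.3). Each converts an arbitrary centralized policy into a decentralized one. The agents agree beforehand on a sparse timetable and use local feedback to meet it. They act only on agents in direct view, the observation model that DeWeese and Qu (2024) leave open.

*2) How much does limited visibility cost in the long run?*

The cost is polynomial in $1/\mathcal V$, and its exponent depends on how agents recover from noise. We prove that the exponents $1/2$ and $1/3$ of the first two constructions are optimal, even if agents may relay information along chains (Theorem 3.4). For the third class, we place the optimal exponent between $1/5$ and $1/3$ but do not determine it.

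These results concern the information needed during execution. We do not claim that the policies can be computed efficiently.

### 1.2 Related Work

Three lines of work are closest to this paper.

1) *Dynamic dependencies.* DeWeese and Qu (2025) add memory to the policies of DeWeese and Qu (2024) and recover the centralized optimum in a special case. DeWeese, Li and Qu (2026) apply the theory to lifelong path finding, and Wang, Cao and Tang (2026) treat subteams of bounded size. The general bounds in all of these works come from discounting. Ma, Kumar and Koenig (2017) execute a fixed plan safely under random delays, whereas we compete with arbitrary feedback policies. Karabag, Neary and Topcu (2022) let agents simulate unseen teammates and bound the loss by the total correlation of the joint policy. We also use simulation and an information bound, but our bound holds for every joint policy.

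2) *Fixed networks.* Qu, Lin, Wierman and Li (2020) establish locality for average reward on a fixed graph under a weak-interaction condition; see also Chakraborty et al. (2026). Hutchcroft, Rospuskova and Tamuz (2026) relate local coordination on a fixed network to partitions into small communities. For mobile agents, no partition of the agents need remain useful over a long horizon.

3) *Steering random processes.* Our Steering Lemma is an online relative of the transportation inequality of Marton (1986). Online versions that charge for each altered message appear in work on coin flipping (Etesami, Mahloujifar and Mahmoody, 2020). Charging once per party, while hiding which parties are being altered, is an idea of Haitner and Karidi-Heller (2020). We must reproduce a conditional law exactly, so we prove the version we need. Our lower bounds use the resilience of majority (Ben-Or and Linial, 1985).

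## 2 Preliminaries

### 2.1 Locally Interdependent Multi-Agent MDP

There are $n$ agents in a finite metric space $(\mathcal X,d)$. Agent $j$ has finite state and action sets, and each of its states has a position in $\mathcal X$. Agents move independently, with $s_j(t+1)\sim P_j(\cdot\mid s_j(t),a_j(t))$, and travel at most distance $1$ per step.

The reward is $r=\sum_j r_j$, where $r_j$ depends only on the identities, states and actions of the agents within distance $\mathcal R$ of agent $j$. We assume:

- $|r_j|\le 1$ for each $j$;
- changing the state and action of one agent changes $r$ by at most $1$.

After scaling, this includes the pairwise rewards of DeWeese and Qu (2024) whenever the total interaction of each agent is bounded.

Let $\Lambda\ge\max\{1,\log\mathcal V\}$ be such that every ball of radius $\mathcal V$ contains at most $e^\Lambda$ points and at most $e^\Lambda$ states of each agent. On a grid of fixed dimension with boundedly many internal states, $\Lambda=O(\log \mathcal V)$. Logarithms are natural, and $C,c>0$ denote absolute constants.

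### 2.2 Local and Relaying Policies

Every policy may use the model, the initial state, the time, and a shared random seed that is independent of the transitions. All randomization is included in the seed.

- A *centralized* policy also sees the whole history.
- Under a *local* policy, each agent sees and remembers the identities and states of the agents within distance $\mathcal V$ of itself.
- Under a *relaying* policy, agents connected by a chain of hops of length at most $\mathcal V$ also pool everything they know at each step. This includes the group decentralized policies of DeWeese and Qu (2024, 2025).

Our upper bounds use local policies, and our lower bounds hold for relaying policies. Section 5 removes the seed and the knowledge of the initial state for average reward.

### 2.3 Recovery Conditions

Let $K\ge1$ be an integer. Two states of an agent are *siblings* if both are possible outcomes of the same state and action. A trajectory is *realizable* if each of its transitions has positive probability. An agent *can wait* if every state has an action that surely leaves it unchanged. Let $D(s,z)$ be the least expected time in which the agent can reach $z$ from $s$. This quantity satisfies the triangle inequality.

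**Forgetful.** An agent is $K$-forgetful if its state has the form $(v,y)$, where the *controlled part* $v$ determines the position and evolves deterministically from $v$ and the action, and
$$\|P_j(\cdot\mid (v,y),a)-P_j(\cdot\mid (v,y'),a)\|_{\rm TV}\le 1-1/K\quad\text{for all }v,y,y',a.$$

**Trackable.** An agent is $K$-trackable if it can wait and has a *tracking strategy* with the following property. A realizable trajectory $\hat s(0),\hat a(0),\dots,\hat s(m)$ of this agent is revealed one step at a time, and its end is announced at time $m$. Starting from any sibling of $\hat s(0)$, the strategy is surely in state $\hat s(m)$ at time $m+K$.

**Reversible.** An agent is $K$-reversible if it can wait, and $D(s,s')\le K$ and $D(s',s)\le K$ whenever $s'$ is a possible successor of $s$.

None of these conditions involves the rewards or the other agents.

### 2.4 Objectives

Write $J_H^\pi=\mathbb E^\pi\sum_{t<H}r(s(t),a(t))$. We say that the MDP has **loss at most $\varepsilon$** if, for every initial state and every centralized policy $\pi$, there is a local policy $\mu$ with
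$$J_H^\pi-J_H^\mu\le\varepsilon n(H+\mathcal V)\qquad\text{for all }H\ge1.\tag{1}$$
This is trivial for $\varepsilon\ge2$. We seek bounds on $\varepsilon$ that are independent of $n$ and of the diameter of $\mathcal X$.

### 2.5 Applications

Agents are forgetful when their motion is reliable and their rewards depend on quickly changing conditions, such as channel quality. They are trackable when their motion is reliable and they have persistent random modes, such as faults, that can be reset to any value during a stop.

Reversibility allows noise in the motion itself. Consider a grid with arbitrary obstacles in which staying is reliable. Suppose a move succeeds with probability at least $2/3$, and otherwise leaves the agent in place or sends it to another neighboring square. Heading toward a target reduces the distance to it by at least $1/3$ per step in expectation, so the agent is $3$-reversible. Our results then apply to any goal, collision or formation rewards satisfying Section 2.1.

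## 3 Main Results

The theorems are proved in Section 4 and Appendix A.

### 3.1 Three Upper Bound Constructions

The constructions share one design. From the seed, the agents draw a partition of space into cells and an imaginary run of the centralized policy. They keep only a *timetable*, which records the crossings between cells and the state of every agent once every $\Theta(\mathcal V)$ steps.

Each cell then generates a *virtual trajectory* that meets the timetable. It uses the agents' real transitions whenever possible and occasionally overrules them. The three policies differ in how an overruled agent returns to its virtual state.

#### 3.1.1 Follow Policy

Every agent always plays its virtual action and lets discrepancies fade.

**Theorem 3.1.** *If all agents are $K$-forgetful, the loss is at most*
$$C\left(\frac{K\Lambda}{\sqrt{\mathcal V}}+\frac{\Lambda\mathcal R}{\mathcal V}\right).$$

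#### 3.1.2 Pause Policy

The virtual trajectory periodically stops for $K$ steps, and overruled agents rejoin it by tracking.

**Theorem 3.2.** *If all agents are $K$-trackable, the loss is at most*
$$C\left(\Big(\frac{K\Lambda^2}{\mathcal V}\Big)^{1/3}+\frac{\Lambda\mathcal R}{\mathcal V}\right).$$

#### 3.1.3 Chase Policy

The pauses are longer, and overruled agents pursue waypoints on their virtual paths. An agent that falls too far behind pursues the timetable until it catches up.

**Theorem 3.3.** *If all agents are $K$-reversible, the loss is at most*
$$C\left(\Big(\frac{K^2\Lambda^3}{\mathcal V}\Big)^{1/5}+\frac{\Lambda\mathcal R}{\mathcal V}\right).$$

### 3.2 Lower Bounds

**Theorem 3.4.** *For every sufficiently large $\mathcal V$, each case below has an instance with $\mathcal R=0$ and $\Lambda=O(\log\mathcal V)$, and an initial state, such that a centralized policy earns reward $0$ at every step while every relaying policy $\mu$ has $\limsup_H J_H^\mu/(nH)\le-\delta$.*

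*(a) $\delta=c\mathcal V^{-1/2}$, with two $1$-forgetful agents.*

*(b) $\delta=c\mathcal V^{-1/3}$, with all agents both $1$-trackable and $2$-reversible.*

*(c) $\delta=1/16$, with two agents and no recovery condition.*

### 3.3 Performance of Local Policies

Dividing (1) by $nH$ and letting $H\to\infty$ gives the following consequence.

**Corollary 3.5.** *Fix $K\ge2$ and $\mathcal R$, and let $\Lambda=O(\log\mathcal V)$. For both local and relaying policies, the worst-case loss in long-run average reward per agent satisfies:*

| Agents | Upper bound | Lower bound |
|---|---|---|
| Forgetful | $\tilde O(\mathcal V^{-1/2})$ | $\Omega(\mathcal V^{-1/2})$ |
| Trackable | $\tilde O(\mathcal V^{-1/3})$ | $\Omega(\mathcal V^{-1/3})$ |
| Reversible | $\tilde O(\mathcal V^{-1/5})$ | $\Omega(\mathcal V^{-1/3})$ |
| Unrestricted | $2$ | $1/16$ |

The upper bounds also cover discounted values. Since $V_\gamma^\pi=(1-\gamma)\sum_{H\ge1}\gamma^{H-1}J_H^\pi$, inequality (1) gives
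$$\frac{1-\gamma}{n}\big(V_\gamma^\pi-V_\gamma^\mu\big)\le\varepsilon\big(1+(1-\gamma)\mathcal V\big).$$
This is at most $2\varepsilon$ whenever the effective horizon $1/(1-\gamma)$ is at least $\mathcal V$.

## 4 Proof Summary

The upper bounds take three steps. We first show how to condition a random process on side information while overruling few of its sources of randomness. We then apply this in each cell to obtain a virtual trajectory with high reward. Finally, we transfer that reward to the real agents.

### 4.1 Step 1: Steering Lemma

Let $Y=(Y_1,\dots,Y_m)$ and $Z$ be finite-valued random variables. Let $p_k$ be the law of $Y_k$ given $Y_{<k}$, and let $q_k$ be its law given $(Z,Y_{<k})$. Some of the indices are grouped into disjoint sets called *streams*. A stream is *active* if $p_k$ is not a point mass for at least one of its indices. Let $A$ be the expected number of active streams.

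A sampler receives $Z$ and outputs $\hat Y_1,\dots,\hat Y_m$ in order. At each index $k$ in a stream, it first receives a *proposal*. Conditionally on $Z$ and everything the sampler has seen or done, this proposal has law $p_k(\cdot\mid\hat Y_{<k})$. A stream is *overruled* if at least one of its outputs differs from the corresponding proposal.

**Lemma 4.1 (Steering Lemma).** *There is a sampler for which $(Z,\hat Y)$ has the law of $(Z,Y)$ and the expected number of overruled streams is at most $\sqrt{2A\,\mathrm{Ent}(Z)}$, where $\mathrm{Ent}$ is Shannon entropy.*

*Proof.* Each stream starts unflagged with weight $w=1$. At an index outside the streams, sample from $q_k$. At an index in a stream of weight $w$, write $p=p_k$ and $q=q_k$ and proceed as follows.

1. If the stream is unflagged, accept the proposal $x$ as the output with probability $\min\{1,q(x)/(wp(x))\}$.
2. If the proposal is rejected or the stream is already flagged, flag the stream and sample the output proportionally to $(q-wp)_+$.
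3. For the output $y$, replace $w$ by $w'=\min\{1,wp(y)/q(y)\}$.

We claim that, given $Z$ and the outputs so far, the flags are independent and each stream is unflagged with probability equal to its weight. Assume this holds before index $k$. The probability of outputting $y$ and being unflagged afterward is $\min\{wp(y),q(y)\}$. The remaining probability is $\sum_y(q(y)-wp(y))_+$, so the probability of outputting $y$ and being flagged afterward is $(q(y)-wp(y))_+$.

Thus the output has law $q$, and given the output, the stream is unflagged with probability $w'$. The other flags were not used, so independence is preserved. This proves the claim and the equality of laws.

Let $\phi(w)=w-1-\log w$. This function is nonnegative and vanishes at $1$, so
$$\mathbb E_{y\sim q}\,\phi(w')\le\mathbb E_{y\sim q}\,\phi\big(wp(y)/q(y)\big)\le\phi(w)+\mathrm{KL}(q\|p).$$
By the chain rule, the final weights $w_\sigma$ of the streams satisfy
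$$\mathbb E\sum_\sigma\phi(w_\sigma)\le\sum_k\mathbb E\,\mathrm{KL}(q_k\|p_k)=I(Y;Z)\le\mathrm{Ent}(Z).$$
Inactive streams keep weight $1$, and $\phi(w)\ge(1-w)^2/2$ on $(0,1]$. By Cauchy–Schwarz, the expected number of flagged streams is
$$\mathbb E\sum_\sigma(1-w_\sigma)\le\sqrt{2A\,\mathrm{Ent}(Z)}.$$
Every overruled stream is flagged. ∎

### 4.2 Step 2: Performance of the Virtual Trajectory

Fix a centralized policy $\pi$ and an integer $\tau$ with
$$1\le\tau\le\mathcal V/(32\Lambda).\tag{2}$$
Let $T$ be the largest multiple of $\tau$ not exceeding $\mathcal V/12$, so that $T\ge\mathcal V/24$. Divide time into *epochs* $[eT,(e+1)T)$, and divide each epoch into *windows* of length $\tau$.

**Reference trajectory and cells.** Use the seed to draw a trajectory $(s^*(t),a^*(t))$ of $\pi$ from the initial state. Independently, draw a partition of $\mathcal X$ using the following result of Mendel and Naor (2007, Lemma 3.1). For every $\Delta>0$, a finite metric space has a random partition into cells of diameter at most $\Delta$ such that, for all $x$ and $0<\rho\le\Delta/8$,
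$$\Pr[\mathrm{Ball}(x,\rho)\text{ lies in one cell}]\ge\left(\frac{|\mathrm{Ball}(x,\Delta/8)|}{|\mathrm{Ball}(x,\Delta)|}\right)^{16\rho/\Delta}.$$
We take $\Delta=\mathcal V/2$. Then, for every $\rho\ge0$,
$$\Pr[\mathrm{Ball}(x,\rho)\text{ meets two cells}]\le32\Lambda\rho/\mathcal V,\tag{3}$$
the case $\rho>\mathcal V/16$ being trivial.

**Transcripts.** Fix an epoch $e$ and a cell $B$, and condition on the partition and on $s^*(eT)$. For each step $t$ of the epoch, the transcript $Y^B$ lists the following data from the reference trajectory, in this order:

1. the actions of the agents in $B$;
2. for each agent $j$, a *move entry*, equal to $s_j^*(t+1)$ if $j$ is in $B$ at time $t$ and blank otherwise;
3. the identities and new states of the agents entering $B$.

The move entries of one agent in one window form a stream. Given the earlier entries, a nonblank move entry has law $P_j(\cdot\mid s^*_j(t),a^*_j(t))$. This holds because those entries depend only on the history through $a^*(t)$ and on the moves of other agents.

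**Timetables.** Set $W^B_{j,t}=s_j^*(t+1)$ if agent $j$ enters or leaves $B$ at step $t$, or if $t$ is the last step of the epoch and $j$ is in $B$ at time $t$. Otherwise $W^B_{j,t}$ is blank. The timetable $Z^B$ consists of all these variables. It is a function of $Y^B$.

**Virtual trajectory.** Run the sampler of Lemma 4.1 on $(Y^B,Z^B)$ in every cell, using separate parts of the seed. Each output transcript has timetable $Z^B$. Hence every agent occupies the same cell as in the reference trajectory at all times. Its state also equals the reference state just after each crossing and at the end of each epoch. The outputs therefore fit together into one realizable trajectory $(\hat s(t),\hat a(t))$.

We call the proposals *valid* if, given the reference trajectory, the partition and everything that has happened so far, the proposals at step $t$ are independent across agents with laws $P_j(\cdot\mid\hat s_j(t),\hat a_j(t))$. Valid proposals satisfy the hypothesis of Lemma 4.1 in every cell.

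The virtual trajectory need not have the law of a trajectory of $\pi$. It has the correct law within each cell, which is enough for the rewards.

**Lemma 4.2 (Timetable Lemma).** *Suppose the proposals are valid, and put $\eta=44\Lambda\sqrt{\tau/\mathcal V}$.*

*(a) For every $t$, $\ \mathbb E\,r(\hat s(t),\hat a(t))\ge\mathbb E\,r(s^*(t),a^*(t))-64n\Lambda\mathcal R/\mathcal V$.*

*(b) In each epoch, the expected number of overruled streams, summed over cells, is at most $\eta nT/\tau$.*

The proof is in Appendix A.1.

### 4.3 Step 3: Execution Lemma

Each virtual step is carried out in one real *working step*. After each window, the virtual trajectory stops for a *pause* of $\omega$ real steps, where $0\le\omega\le\tau$.

An agent is *present* in epoch $e$ if it starts that epoch in state $s_j^*(eT)$. For the Follow Policy, we require only the controlled parts to agree. An agent is *matched* if it is present and its real state equals its virtual state.

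**Lemma 4.3 (Execution Lemma).** *Suppose that the proposals are valid and that matched agents play their virtual actions at working steps. Suppose also that the proposal of agent $j$ is computed from the seed, the output transcript of its cell, whether $j$ is present, and, if so, its real states.*

*Then every present agent can compute its virtual states and actions from its own observations, and*
$$J_H^\pi-J_H^\mu\le\Big(\frac{2\omega}{\tau}+\frac{64\Lambda\mathcal R}{\mathcal V}\Big)nH+U_H.\tag{4}$$
*Here $U_H$ is the expected number of unmatched agents, summed over the working steps of the first $\lceil H/T\rceil$ epochs.*

*Proof.* The *crew* of $B$ consists of the agents with $s^*_j(eT)$ within distance $T$ of $B$. Only crew members can visit $B$ in the virtual epoch. A real epoch lasts at most $2T$ steps, so any two present crew members remain within distance $\mathcal V/2+6T\le\mathcal V$ of each other.

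Each present crew member can therefore tell which crew members are present and observe them throughout the epoch. It can then run the sampler of $B$ itself. An agent belongs to the crew of every cell it virtually visits, which proves the first claim.

At most $\omega H/\tau$ of the first $H$ real steps are pause steps. Each has reward at least $-n$ and displaces a reference step with reward at most $n$. At a working step, the real reward is at least the virtual reward minus the number of unmatched agents. Lemma 4.2(a) now gives (4). ∎

It remains to bound $U_H$ for each policy. In doing so we use $T\lceil H/T\rceil\le H+\mathcal V$.

## 5 Deterministic Finite-Memory Extension

For average reward, a periodic policy can replace the seed and the known initial state.

**Proposition 5.1.** *Suppose the MDP has loss at most $\varepsilon$, and every agent can wait and can reach each of its states from every other. For any $\varepsilon'>\varepsilon$, there is a deterministic, periodic, finite-memory local policy whose average reward is within $\varepsilon'n$ of optimal from every initial state.*

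*Proof.* The joint MDP is communicating. Its optimal $H$-step value therefore satisfies $J_H^*(s)/H\to g^*$, where the optimal average reward $g^*$ is independent of $s$ (Puterman, 1994, Chapters 8–9).

Fix a joint state $s^0$, and let $D_0$ bound the expected time any agent needs to reach its component of $s^0$. Apply (1) to an optimal $H$-step policy from $s^0$, and fix a seed whose $H$-step value is at least the average over seeds.

Repeat the following cycle. For $H_0=\lceil\sqrt H\rceil$ steps, each agent travels to its component of $s^0$ and waits there. The agents then clear their memories and run the local policy for $H$ steps, waiting wherever it is undefined. By Markov's inequality, the first phase fails with probability at most $nD_0/H_0$. Each cycle thus has expected reward at least
$$J_H^*(s^0)-\varepsilon n(H+\mathcal V)-nH_0-2n^2D_0H/H_0.$$
Divide by $H+H_0$ and take $H$ large. ∎

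## 6 Conclusion and Future Works

When individual agents can recover from noise, long-range feedback can be replaced by a timetable at a polynomially small cost. A fixed visibility radius then suffices for any number of agents over an unlimited horizon. We determined the optimal exponent for forgetful and trackable agents and showed that some recovery condition is needed.

The optimal exponent for reversible agents remains open. It would also be useful to know when a good timetable can be computed or learned efficiently. Finally, our arguments do not cover coupled transitions, or randomly assigned long-lived goals that an agent cannot change.

## A Proofs

### A.1 The Timetable Lemma

**Proof of Lemma 4.2(a).** Fix $j$, $t$ and a cell $B$. The transcript of $B$ determines whether the ball of radius $\mathcal R$ around agent $j$ lies in $B$ at time $t$. If it does, the transcript also determines $r_j$. By Lemma 4.1, the probability of this event and the expectation of $r_j$ on it are the same for the virtual and reference trajectories.

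Sum over $B$. The reference trajectory is independent of the partition, so by (3) the remaining event has probability at most $32\Lambda\mathcal R/\mathcal V$ for both trajectories. Use $|r_j|\le1$ and sum over $j$. ∎

**Proof of Lemma 4.2(b).** By (3), a given agent changes cells at a given reference step with probability at most $32\Lambda/\mathcal V$.

In one window, an agent has at most one active stream, plus one for each crossing. The expected number of active streams in the epoch, over all cells, is therefore at most
$$nT/\tau+32n\Lambda T/\mathcal V\le2nT/\tau,$$
where we used (2).

Next fix $j,t$, and condition on the partition and on $s^*(eT)$. For a nonblank value $z$, put $p_{B,z}=\Pr[W^B_{j,t}=z]$. At most $e^{2\Lambda}$ pairs $(B,z)$ have positive probability, since $z$ lies in the ball of radius $T$ around $s_j^*(eT)$ and $B$ meets that ball. We use the inequalities
$$(1-p)\log\frac1{1-p}\le p,\qquad p\log\frac ep\le3\Lambda p+e^{-3\Lambda}.$$
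The first bounds the contribution of the blank value, and the second is the tangent bound at $p=e^{-3\Lambda}$. They give
$$\sum_B\mathrm{Ent}(W^B_{j,t})\le\sum_{B,z}p_{B,z}\log\frac e{p_{B,z}}\le3\Lambda\sum_{B,z}p_{B,z}+\frac1{\mathcal V}.$$

After averaging over the conditioning, $\sum_{B,z}p_{B,z}$ is at most $64\Lambda/\mathcal V$, with an additional $1$ at the last step of the epoch. Subadditivity of entropy gives
$$\mathbb E\sum_B\mathrm{Ent}(Z^B)\le n\Big(\frac{192\Lambda^2T}{\mathcal V}+3\Lambda+\frac T{\mathcal V}\Big)\le20n\Lambda^2.$$
By Lemma 4.1 and Cauchy–Schwarz, the expected number of overruled streams is at most
$$\sqrt{2\cdot\frac{2nT}{\tau}\cdot20n\Lambda^2}=\frac{nT}\tau\,\Lambda\sqrt{\frac{80\tau}T}\le\frac{\eta nT}\tau.\qquad∎$$

### A.2 The Follow Policy

**Proof of Theorem 3.1.** Take $\tau=1$ and $\omega=0$. If (2) fails, the theorem is trivial for large $C$.

Every agent plays its virtual action. The real and virtual controlled parts then always agree, so every agent is present.

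To form the proposal of agent $j$, take a maximal coupling of $P_j(\cdot\mid s_j,\hat a_j)$ and $P_j(\cdot\mid\hat s_j,\hat a_j)$. Use the seed to draw its second coordinate, given that its first coordinate is the real next state. These proposals are valid. A matched agent's proposal equals its real next state, and an unmatched agent's proposal does so with probability at least $1/K$.

Let $M_t$ be the expected number of unmatched agents at time $t$, and let $F_t$ be the expected number of overruled proposals at step $t$. Then
$$M_0=0,\qquad M_{t+1}\le(1-1/K)M_t+F_t.$$
Each stream has one index, so Lemma 4.2(b) gives $U_H\le K\eta n(H+\mathcal V)$. Substituting in (4) proves the theorem. ∎

### A.3 The Pause Policy

**Proof of Theorem 3.2.** Put $x=(K\Lambda^2/\mathcal V)^{1/3}$, $\tau=\lceil K/x\rceil$ and $\omega=K$. We may assume that $x$ is below a small absolute constant. Then $\omega/\tau\le x$ and $\Lambda^2\tau/\mathcal V\le2x^2$, so (2) holds and $\eta\le Cx$.

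A matched agent plays its virtual action at working steps, and its real next state is its proposal. It waits during pauses. The proposal of an unmatched agent is drawn from $P_j(\cdot\mid\hat s_j,\hat a_j)$ using the seed. These proposals are valid.

When an agent becomes unmatched, its real and virtual states are siblings. It runs its tracking strategy until it is matched again, treating the end of the window as the end of the trajectory. Every agent is therefore matched at the end of every pause, and is present in every epoch.

An agent can become unmatched in a window only if one of its streams for that window is overruled. Each overruled stream thus accounts for at most $\tau$ unmatched working steps. Lemma 4.2(b) gives $U_H\le\eta n(H+\mathcal V)$, and (4) proves the theorem. ∎

### A.4 The Chase Policy

Put $x=(K^2\Lambda^3/\mathcal V)^{1/5}$, which we may assume is below a small absolute constant. Set
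$$m=\lceil1/x\rceil,\quad u=m\lceil16K^2\Lambda\rceil,\quad\ell=mu,\quad\tau=m\ell,\quad\omega=6\ell.$$
Then $m\ge6$, $\omega/\tau\le6x$ and $\Lambda^2\tau/\mathcal V\le136x^2$. Hence (2) holds and $\eta\le Cx$. Also $u^2/\ell\ge16K^2\Lambda$.

The next lemma says that chance rarely carries an agent anywhere much faster than it could travel there deliberately.

**Lemma A.1.** *For a $K$-reversible agent:*

*(a) Under any policy and for $t<t'\le t+\ell$,*
$$\Pr\big[D(s_j(t),s_j(t'))>t'-t+u\big]\le\mathcal V^{-7}.$$

*(b) If $D(s,z)\le\ell+4u$, a time-optimal policy from $s$ reaches $z$ within $\ell+5u$ steps with probability at least $1-\mathcal V^{-4}$.*

*Proof.* For a fixed reachable target $z$, one transition changes $D(\cdot,z)$ by at most $K$. By the Bellman equation, its expected change is at least $-1$ under any action. Under a time-optimal policy, the expected change is exactly $-1$ until arrival. By the Azuma–Hoeffding inequality, the martingale part of $D(\cdot,z)$ moves by $u$ in a given direction over $h$ steps with probability at most $e^{-u^2/(2K^2h)}$.

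For (a), condition on the history at time $t$. If $D(s_j(t),z)>t'-t+u$, being at $z$ at time $t'$ requires a downward deviation of $u$. This has probability at most $e^{-8\Lambda}$, and there are at most $e^\Lambda$ possible states $z$.

For (b), failure requires an upward deviation of $u$ over $\ell+5u\le2\ell$ steps. This has probability at most $e^{-4\Lambda}$. ∎

**Proof of Theorem 3.3.** Matched agents and proposals are handled as in the Pause Policy.

*Rules for unmatched agents.* Measure time from the start of a window. For $i=1,\dots,m$, waypoint $i$ is $\hat s_j(i\ell)$. Slot $i$ consists of the $\ell+5u$ real steps beginning at time $\ell+(i-1)(\ell+5u)$. Each waypoint is known when its slot begins, and the last slot ends with the pause.

A present agent that becomes unmatched at a time in $((i-1)\ell,i\ell]$ waits until slot $i$. In that slot and each later slot, it travels time-optimally to the corresponding waypoint and then waits. It abandons this plan if it becomes matched. A present agent that starts a window unmatched waits until it is matched or the epoch ends.

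An absent agent spends epoch $e$ traveling time-optimally to $s_j^*((e+1)T)$ and waits there on arrival. Each of these rules uses only information available to the agent.

*Present agents rarely fail.* Fix an agent and an epoch. Call a segment $[t,t']$ of length at most $\ell$ *fast* if its endpoint states have $D>t'-t+u$. By Lemma A.1(a), the reference trajectory has a fast segment in the epoch with probability at most $T^2\mathcal V^{-7}$.

The same bound holds for virtual segments that lie in a single cell at times $t,\dots,t'-1$. Indeed, for a fixed segment and cell, this event is determined by the cell's transcript. It therefore has the same probability as the corresponding reference event, and the reference events for different cells are disjoint.

Suppose neither kind of fast segment occurs. Split any virtual segment of length at most $\ell$ just after its first and last crossings, if it has any. At those times the virtual and reference states agree, so the reference bound applies to the middle piece. By the triangle inequality, the endpoints of the segment have $D\le\ell+3u$.

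Siblings have $D\le2K\le u$. Thus, as long as no earlier trip has failed, every trip to a waypoint starts with $D\le\ell+4u$. There are at most $T$ slots in the epoch. By Lemma A.1(b), the probability that the agent is present but ends some pause unmatched is at most
$$2T^2\mathcal V^{-7}+T\mathcal V^{-4}\le\beta:=\mathcal V^{-3}.$$

*Absent agents catch up.* Let $\alpha_e$ be the probability that the agent is absent in epoch $e$. Let $\Psi_e$ be the value of $D$ from its real state at the start of that epoch to $s^*_j(eT)$. A real epoch lasts $T'=(1+6/m)T\le 2T$ steps.

The quantity $G_e=D(s_j^*(eT),s_j^*((e+1)T))$ is always at most $KT$. It is at most $(1+1/m)T$ unless the reference trajectory has a fast segment, which has probability at most $\beta$.

An absent agent starts with $D\le\Psi_e+G_e$ to its target, and this value decreases at expected rate $1$ until arrival. If the agent is also absent in epoch $e+1$, it has traveled for all $T'$ steps. Absence in both epochs has probability at least $\alpha_{e+1}-\beta$. A present agent ends with $\Psi_{e+1}=0$ unless it fails, and always ends with $\Psi_{e+1}\le K(T+T')\le3KT$. By optional stopping,
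$$\mathbb E\Psi_{e+1}\le\mathbb E\Psi_e+\Big(1+\frac1m\Big)T\alpha_e-\Big(1+\frac6m\Big)T\alpha_{e+1}+6KT\beta.$$
Sum over $e<E$ and use $\Psi_0=\alpha_0=0$ and $\Psi_E\ge0$. Since $mK\le\mathcal V$, we obtain
$$\sum_{e\le E}\alpha_e\le2mK\beta E\le2E\mathcal V^{-2}.$$

*Conclusion.* Charge $T$ unmatched steps for each epoch in which an agent is absent or fails. In every other epoch, the agent starts each window matched, so each of its overruled streams accounts for at most $\tau$ unmatched steps. Hence
$$U_H\le(\eta+3\mathcal V^{-2})\,n(H+\mathcal V).$$
Substituting in (4) proves the theorem. ∎

### A.5 Lower Bounds

**Proof of Theorem 3.4(a) and (c).** Let $L$ be the least odd integer above $\mathcal V$, and let $\mathcal X=\{0,\dots,L\}$. Both agents carry a clock modulo $4L$ that starts at $0$ and advances automatically. Agent 1 stays at position $0$ and receives a fresh uniform coin $y\in\{\pm1\}$ at every step. Each period has four phases of length $L$.

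1. Agent 1 adds its action $a\in\{\pm1\}$ to a counter that starts the period at zero, and pays $1$ if $a\ne y$. Agent 2 stays at position $L$ and stores its last action of the phase as a guess $g\in\{\pm1\}$.
2. Agent 2 moves automatically to position $0$.
3. The agents pay $1$ per step unless $g$ is the sign of the counter.
4. Agent 2 moves automatically back to position $L$.

Both agents are $1$-forgetful. A centralized policy follows the coins and guesses correctly, so it pays nothing.

Under a relaying policy, agent 2 is isolated throughout the first phase. In every period after the first, $g$ is therefore independent of the sum $S$ of that phase's coins. If $gS<0$, then either at least $|S|/2$ actions differ from their coins, or the agents pay $L$ in the third phase. The expected payment per period is at least $\mathbb E|S|/4\ge c\sqrt L$. This proves (a).

For (c), let the counter add the coin itself. The guess is then wrong with probability $1/2$. This costs $L/2$ in expectation per period of $4L$ steps, shared by two agents. ∎

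**Proof of Theorem 3.4(b).** In this construction, distant agents must repeatedly guess the majority of $\tau^2$ coins. Changing a majority requires either stopping the whole team or putting about $\tau$ agents out of step for about $\tau$ steps.

*Construction.* Let $\tau$ be the least multiple of $8$ with $L:=\tau^3>\mathcal V$, and put $N=\tau^2$. The space is a star with a hub and $8N$ arms, each a path of length $2L$.

Every agent has a clock modulo $8L$, which its action changes by $+1$, $0$ or $-1$. A step that does not advance the clock is a *stall*. There are $8N$ *rounds*. The *age* of round $k$ at clock value $\theta$ is $\theta-k\tau$, represented in $(-4L,4L]$. The $n=19N$ agents are as follows.

- There are $N$ *timekeepers*, which carry only a clock.
- There are $N$ *sensors*, each with a coin in $\{\pm1\}$. The coin is redrawn uniformly when the clock advances to a multiple of $\tau$. The sensor may set it freely on a step that leaves the clock unchanged. Otherwise the coin is kept.
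- Each residue class of rounds modulo $\tau$ is served by $\tau$ *clerks*. Each round is also served by its own *archivist* and its own *courier*. Each of these agents holds a bit in $\{\pm1\}$. It may set the bit freely when its clock steps between ages $0$ and $1$ of a round it serves, in either direction, and at no other time.

The courier of round $k$ is on its own arm, at distance $(2L-|a|)_+$ from the hub, where $a$ is the age of round $k$ on its clock. All other agents stay at the hub.

Every agent can wait. Every transition can be forced or undone in two steps, so the agents are $2$-reversible. Only sensors have distinct siblings. A sensor tracks by copying the revealed actions and then setting its coin, so the agents are $1$-trackable. Also $\Lambda=O(\log\mathcal V)$.

*Rewards.* Fix a timekeeper. An agent is *in sync* if it is at the hub with the same clock value as this timekeeper. The timekeeper pays a penalty of $N$ for each of its own stalls. For every round, it also pays the following penalties according to the round's age $a$ on its clock.

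1. For $-\tau\le a<\tau$: one for each sensor out of sync.
2. For $\tau/2\le a<\tau$: for each clerk of the round, one if it is out of sync, and $\min\{1,(-bS/\tau)_+\}$ otherwise. Here $b$ is the clerk's bit and $S$ is the current sum of all coins.
3. For $\tau^2/4\le a<\tau^2/2$: $1/\tau$ for each clerk of the round, unless it and the archivist are both in sync and hold the same bit.
4. For $2L\le a<2L+\tau^2$: one, unless the archivist and the courier are both in sync and hold the same bit.

The penalty is at most $5N$ per step, and any other single agent can change it by at most $4$. Give each timekeeper reward equal to minus its penalty divided by $5N$, and give the other agents reward zero. The conditions of Section 2.1 hold with $\mathcal R=0$.

Initially all clocks are $0$, and all coins and bits are $+1$. A centralized policy always advances every clock and writes the sign of $S$ at age $0$, using $+1$ for ties. It pays nothing.

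*Guesses are often wrong.* Fix a relaying policy and a timekeeper, and lift the timekeeper's clock to an integer $\theta(t)$. For each integer $k\ge2$, let $t_k$ be the first time at which $\theta(t)=k\tau-1$. We regard each such $k$ as a separate round, served by the agents of round $k$ modulo $8N$. The times $t_k$ are at least $\tau$ apart.

Let $g_k$ be the courier's bit at time $t_k+\tau^2$. If the courier's own age at time $t_k$ exceeds $\tau^2+1$ in absolute value, it cannot write during the next $\tau^2$ steps. Otherwise it stays at distance at least $L$ from every other agent during those steps. Its dynamics are deterministic, so in both cases $g_k$ is determined by the seed and the history at time $t_k$.

Assign an independent uniform sign $\xi_{i,t}$ to each sensor $i$ and step $t$, to be used if that sensor redraws at that step. Call round $k$ *wrong* if
$$g_k\sum_i\xi_{i,t_k}\le-\tau.$$
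Given the seed and the history at time $t_k$, this has probability at least $1/8$ for large $\tau$, by the central limit theorem.

Call round $k$ *calm* if the timekeeper has no stalls in $[t_k-\tau,t_k+\tau]$, fewer than $\tau/4$ in $[t_k,t_k+\tau^2]$, and fewer than $\tau^2/8$ in $[t_k,t_k+3L]$. For each of the four penalties, its *check times* are the first times after $t_k-\tau$ at which the listed ages occur. In a calm round, all check times are at most $t_k+3L$, and those of penalty 3 are at most $t_k+\tau^2$.

*Records persist in a calm round.* Suppose an agent is in sync at times $t<t'\le t+3L$, and the timekeeper stalls $h$ times in between. Their net clock displacements are congruent modulo $8L$ and lie in $[-3L,3L]$, so they are equal. The agent therefore takes at most $h$ backward steps, and its lifted clock stays in $[\theta(t)-h,\theta(t')+h]$. If $h=0$, it never stalls. In a calm round this has three consequences.

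- A sensor that is in sync at a check time of negative age, and again at a check time of penalty 2, shows $\xi_{i,t_k}$ at the latter time.
- A clerk that is in sync at check times of penalties 2 and 3 holds the same bit at both.
- An archivist that is in sync at check times of penalties 3 and 4 holds the same bit at both.

In addition, a courier that is in sync at a check time of penalty 4 holds $g_k$. If the age is $a$, that time is at most $t_k+1+a+\tau^2/4$. The courier's last write ended at least $a-1$ steps earlier, and hence by time $t_k+\tau^2$.

*A calm, wrong round costs at least $\tau^2/100$.* Suppose its total penalty at the check times is smaller.

Penalty 4 must then vanish at some check time, at which the archivist holds $g_k$. A clerk that incurs penalty 3 at every check time costs $\tau/4$, so fewer than $\tau/25$ clerks do so. Every other clerk holds $g_k$ whenever it is in sync at a check time of penalty 2.

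By penalty 1, fewer than $\tau/100$ sensors are out of sync at all $\tau$ negative ages. Also, at least $\tau/4$ of the $\tau/2$ check times of penalty 2 have at most $\tau/25$ sensors out of sync. At each of these times,
$$g_kS\le-\tau+2\Big(\frac\tau{100}+\frac\tau{25}\Big)=-0.9\tau.$$
Penalty 2 therefore totals at least $(\tau/4)(0.96\tau)(0.9)>\tau^2/100$, a contradiction.

*Counting rounds.* Let $M$ be the number of stalls of the timekeeper in the first $H$ steps, and let $I=\{k\ge2:t_k<H-3L\}$. Since $\theta(t)\ge t-2M$ for $t\le H$,
$$|I|\ge(H-3L-2M)/\tau-2.$$
A stall lies in at most $3$, $\tau+1$ and $3\tau^2+1$ intervals of the three respective kinds in the definition of calm. The number of rounds in $I$ that are not calm is therefore at most
$$3M+\frac{4(\tau+1)}\tau M+\frac{8(3\tau^2+1)}{\tau^2}M\le33M.$$

Membership in $I$ is determined at time $t_k$, so the expected number of wrong rounds in $I$ is at least $\mathbb E|I|/8$. No penalty is counted twice, since $t_{k+8N}\ge t_k+8L$. The timekeeper's expected total penalty is thus at least
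$$\tau^2\,\mathbb EM+\frac{\tau^2}{100}\Big(\frac{\mathbb E|I|}8-33\,\mathbb EM\Big)\ge\frac{\tau H}{800}-O(\tau^4).$$
This holds for each of the $N$ timekeepers. Summing their rewards and dividing by $nH=19\tau^2H$ gives
$$\limsup_{H\to\infty}\frac{J_H^\mu}{nH}\le-\frac1{76000\,\tau}\le-c\,\mathcal V^{-1/3}.\qquad∎$$
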